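# The Price of Separation: Sharp Communication Bounds for Federated Learning with a Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can reduce its traffic by exchanging a short communication parameter, which the clients decode into a large model. We determine how much this separation can save. Suppose a decoder maps $p$ bits to a model in $\mathbb R^d$. We seek a model whose squared distance to the federated optimum is at most $\alpha$ times that of the best decodable model, up to a small additive error. For least squares, the optimal total communication is
$$\Theta\big(p^{1/k}d^{1-1/k}\big)\ \text{bits},$$
where the integer $k$ is determined by $\alpha$ and the condition number $\kappa$ through explicit Chebyshev thresholds. For general smooth, strongly convex objectives, the cost jumps from $\Theta(p)$ to $\Theta(d)$ when $\alpha$ falls below $(\kappa+1)^2/(4\kappa)$. The upper bounds hold for every decoder. The lower bounds hold against all interactive protocols, already for linear and sparse decoders. Our main tool is a refinement of protocols that makes both parties' posteriors satisfy a Poincaré inequality.

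## 1 Introduction

In FL, clients train a common model by exchanging messages with a server. Learning favors a large model, while communication favors short messages. Li and Huang [14] describe this conflict as a tug-of-war. Their FedSep framework gives each client a communication parameter of dimension $p$ and a learning parameter of dimension $d\gg p$, joined by a decoder such as a linear map or the LASSO.

Their analysis shows convergence to a stationary point of the objective composed with the decoder. It does not say how good the decoded model is. This leaves the question behind the framework open: *if $p$ bits describe a good approximation of the optimum, do about $p$ bits of communication suffice to learn one?*

We answer this question using the guarantee that is standard in compressed sensing: the squared error must be within a factor $\alpha$ of the best one available to the decoder. For least squares, the cost is a weighted geometric mean of $p$ and $d$, with weights that change at explicit thresholds. For example, at $\kappa=100$ the optimal orders for the worst decoder are as follows.

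| Factor $\alpha$ | 26 | 7 | 4 | 3 | 2 |
|---|---|---|---|---|---|
| Least squares | $p$ | $p$ | $p^{1/2}d^{1/2}$ | $p^{1/3}d^{2/3}$ | $p^{1/4}d^{3/4}$ |
| General convex losses | $p$ | $d$ | $d$ | $d$ | $d$ |

Our **contributions** are:

1. We give an algorithm that competes with an arbitrary decoder, and prove that its communication for least squares is optimal up to a constant factor.
2. We show that general convex losses have a single threshold, the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. Below it, separation gives no worst-case saving.
3. We prove an $\Omega(n^{1-1/k})$ information bound for interleaved products of two vectors and $k-1$ rotations in dimension $n$. It holds for every $k\ge2$, with signal arbitrarily close to one and no logarithmic loss.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm. Logarithms and information are in base $e$. The number of clients $M\ge2$ and the numbers $\kappa,\alpha>1$ are fixed. Constants $C$ and asymptotic notation may depend on them, and $C$ may change between occurrences.

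## 2 Related Works

**Communication in Federated Learning.** Sketches are a common way to compress updates [21], and sublinear communication is possible for the excess risk of norm-bounded linear models [1]. Computing the whole optimum [24, 10], or sampling from it [16], needs at least linear communication. Our guarantee follows instance-optimal recovery [9]. When a vector can be sketched directly, every constant factor above one is achievable with a sketch nearly linear in the sparsity [19]. We show that this fails for a federated optimum whenever $\kappa>1$.

**Communication Complexity.** For Vector-in-Subspace, Raz [20] gave an $O(\sqrt n)$ protocol, Klartag and Regev [13] proved an $\Omega(n^{1/3})$ bound, and Wang [25] recently proved $\Omega(\sqrt n)$. Our case $k=2$ is a noisy relative of that problem, and that exponent is not new. An $\Omega(\sqrt n)$ bound is also known for the trace of four interleaved unitaries [3].

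The exponent $1-1/k$ appears for $k$-fold Forrelation and its variants [6, 22]. The matching algorithm [8] uses a variance calculation similar to ours. Those lower bounds have signal $2^{-O(k)}$ and reach communication through gadgets. Our thresholds require signal close to one and a product of exactly the right length.

**Techniques.** Adding messages to regularize a protocol, then studying its martingales, is an idea of Girish, Sinha, Tal and Wu [11], who control linear and quadratic statistics. We control all Lipschitz functions, in the spirit of Austin's decomposition of measures [4]. Our second-moment step is analogous to an information inequality in [12]. We also use the direct-sum argument of [7], Chebyshev and tridiagonal hard instances [18, 17], and the division of a chain between two clients [2].

## 3 Learning with a Decoder in Federated Learning

Client $m$ holds a loss $f^{(m)}:\mathbb R^d\to\mathbb R$. A decoder is any public map $Dec:\{0,1\}^p\to\mathbb R^d$. Write
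$$F=\frac1M\sum_m f^{(m)},\qquad \theta^*=\arg\min F,\qquad \sigma=\min_\omega\|Dec(\omega)-\theta^*\|.$$
A protocol may use shared randomness, any number of rounds, and arbitrary measurable local computation. Its cost is the worst-case total number of bits exchanged with the server. The server has no data and outputs a vector $\hat\theta\in\mathbb R^d$. The protocol is **$(\alpha,\delta)$-accurate** if, on every admissible instance,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\alpha\sigma^2+\delta. \tag{1}$$

Let $T_k$ be the Chebyshev polynomial of degree $k$. The thresholds are
$$\epsilon_k=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad \alpha_k=\frac1{1-\epsilon_k^2}. \tag{2}$$
They satisfy $\alpha_1=(\kappa+1)^2/(4\kappa)$ and $\alpha_k\downarrow1$.

Algorithm 1 has an integer parameter $k\ge0$, a small constant $\gamma$, and a large constant $C_0$. Put $\rho=(d/p)^{1/k}$, with $\rho=1$ when $k=0$, and
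$$\ell=\log(1/\delta),\qquad P=\lceil C_0\,\ell\,p\,\rho^{k-1}\rceil.$$
Its step sizes are defined by
$$R(\lambda):=\epsilon_{k+1}T_{k+1}\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)=\prod_{t=1}^{k+1}(1-\eta_t\lambda).$$

**Communication Stage.** To *exchange vectors $y^{(m)}$ at scale $r$*, draw a fresh shared $P\times d$ matrix $S$ with independent $N(0,1/P)$ entries. Client $m$ sends $Sy^{(m)}$, rounding each coordinate independently and without bias to an adjacent multiple of $r/\sqrt P$. The server broadcasts the average $\bar s$. The *result* of the exchange is $S^\top\bar s$.

**Algorithm 1** Learning with a Decoder

1. Set $\theta=0$. Repeat Steps 2–4 for at most $C\ell$ phases.
2. Exchange $g^{(m)}=\nabla f^{(m)}(\theta)$ at scale $\sqrt\delta/100$. If $\|\bar s\|\le\sqrt\delta/2$, go to Step 5. Otherwise set $r=\|\bar s\|/2$ and $x_0=0$. Let $\mathcal U$ contain $0$ and all unit vectors pointing from $\theta$ to decodable models.
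3. For $t=1,\dots,k+1$:
   - Each client computes $w^{(m)}=x_{t-1}-\eta_t\big(\nabla f^{(m)}(\theta+x_{t-1})-g^{(m)}\big)$.
   - If $t=k+1$, it replaces $w^{(m)}$ by the shortest vector $w$ satisfying $|\langle u,w-w^{(m)}\rangle|\le\gamma r/3$ for all $u\in\mathcal U$.
   - Exchange $w^{(m)}-\eta_tg^{(m)}$ at scale $r_t$, and call the result $x_t$. Here $r_t=r\rho^{(t-1)/2}$ for $t\le k$, and $r_{k+1}=r$.
4. Choose $u\in\mathcal U$ maximizing $\langle u,x_{k+1}\rangle$. If the maximum is at most $2\gamma r$, go to Step 5. Otherwise set $\theta\leftarrow\theta+\gamma ru/2$.
5. Output the projection of $\theta$ onto the unit ball.

**Learning Stage.** Each sketch in Step 3 multiplies the squared norm by about $d/P$, so the iterates are very inaccurate as vectors. In a fixed direction, however, the variance after $k$ sketches is only of order $r^2d^{k-1}/P^k$. Controlling $2^p$ directions therefore needs $P^k\gtrsim p\,d^{k-1}$.

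**Decode Stage.** The minimization in the last round discards noise that is invisible along $\mathcal U$. This gives one further Chebyshev step without increasing $P$.

### 3.1 Communication Analysis

**Assumption 3.1.** Each $f^{(m)}$ is convex and differentiable, with $\|\nabla f^{(m)}(0)\|\le2M\kappa$. The average $F$ is $1$-strongly convex and $\kappa$-smooth, and $\|\theta^*\|\le1$.

**Assumption 3.2 (Least squares).** Each $f^{(m)}$ is quadratic. We write $A_m$ for its Hessian and $A$ for the Hessian of $F$.

**Proposition 3.3.** *Suppose Assumption 3.1 holds, together with Assumption 3.2 if $k\ge1$. Let $\alpha>\alpha_{k+1}$, $1\le p\le d$, and $0<\delta\le1/3$. For every decoder, Algorithm 1 is $(\alpha,\delta)$-accurate and uses $O(\ell)$ rounds and $O(P\ell^2)$ bits.*

The proof is in Appendix A. For the converse, consider a *chain*
$$(X_0,\dots,X_k)=(v,U_1,\dots,U_{k-1},u)\in S^{n-1}\times SO(n)^{k-1}\times S^{n-1}.$$
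Its value is $\tau=\langle u,Wv\rangle$, where $W=U_{k-1}\cdots U_1$. Alice holds the entries with even index and Bob holds those with odd index. Let $\mu_0$ be the uniform distribution on chains. The *information cost* of a protocol is the mutual information between the chain and the transcript under $\mu_0$.

**Proposition 3.4.** *Fix $k\ge2$ and $\nu\in(0,1)$. There is $c_0>0$ such that, for all large $n$, some distribution $\mu_+$ on chains has the following properties.*

*a) Under $\mu_+$, we have $\mathbb E\tau\ge1-\nu$, and $(X_0,\dots,X_{k-1})$ is uniform.*

*b) Suppose a private-coin protocol has at most $c$ bits and information cost $I$, with $I+\log(c+1)\le c_0n^{1-1/k}$. Then its transcript laws under $\mu_0$ and $\mu_+$ are within total variation distance $\nu$.*

The proof is in Appendix B. In the two main theorems, $d$ is sufficiently large and $0<\delta\le\delta_0$, where $\delta_0$ depends only on $\kappa$ and $\alpha$.

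**Theorem 3.5 (Least squares).** *Suppose Assumptions 3.1 and 3.2 hold. Let $k\ge1$, $\alpha_{k+1}<\alpha<\alpha_k$, and $1\le p\le d/\log^3d$.*

*a) Every decoder admits an $(\alpha,\delta)$-accurate protocol with $O\big(p^{1/k}d^{1-1/k}\log^3(1/\delta)\big)$ bits.*

*b) For some decoder with range in a $p$-dimensional coordinate subspace, every $(\alpha,\delta)$-accurate protocol uses $\Omega\big(p^{1/k}d^{1-1/k}\big)$ bits.*

**Theorem 3.6 (General convex losses).** *Suppose Assumption 3.1 holds and $1\le p\le d$.*

*a) If $\alpha>\alpha_1$, then $O(p\log^3(1/\delta))$ bits suffice for every decoder, and $\Omega(p)$ bits are necessary for some decoder.*

*b) If $\alpha<\alpha_1$, then $\Omega(d)$ bits are necessary for a decoder whose range is a constant number of $1$-sparse vectors.*

Both upper bounds follow from Proposition 3.3. The lower bounds are proved in Appendix C. Gradient descent with rounded gradients uses $O(d\log^2(1/\delta))$ bits, so Theorem 3.6b is also tight for fixed $\delta$.

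## 4 Application to Linear and Sparse Decoders

The decoders proposed for communication efficiency in [14] are a linear map and a sparse-recovery program. We treat both model classes.

**Corollary 4.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\alpha_{k+1}<\alpha<\alpha_k$ and $1\le s\le d/\log^3d$, and fix a sufficiently small $\delta$.*

*a) If $\sigma$ is the distance to any given $s$-dimensional subspace, the optimal cost of (1) is $\Theta(s^{1/k}d^{1-1/k})$.*

*b) If $\sigma$ is the distance to the $s$-sparse vectors, the optimal cost is $\Omega(s^{1/k}d^{1-1/k})$ and $O\big((s\log(ed/s))^{1/k}d^{1-1/k}\big)$.*

*Proof.* Intersect the model class with the unit ball and take a net of radius $\delta/C$. Its logarithmic size is $O(s)$ in a) and $O(s\log(ed/s))$ in b). Apply Proposition 3.3 with additive error $\delta/2$. For the lower bounds, the decoder in Theorem 3.5b with $p=s$ has $s$-sparse outputs. A rotation places them in any given $s$-dimensional subspace. □

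**Remark 1.** Part a) includes a sub-model with a fixed public mask. Thus the dependence on $d$ remains even when the relevant coordinates are known in advance.

## 5 Conclusion

A short description of a model does not imply a short conversation for learning it. For least squares the cost is $\Theta(p^{1/k}d^{1-1/k})$, and for general convex losses it jumps directly from $p$ to $d$.

These results concern parameter error and public decoders. The output may lie outside the decoder's range, and the algorithm searches that range, so it need not run in polynomial time. We do not determine the cost exactly at $\alpha=\alpha_k$, or its dependence on a growing number of clients.

## A Proof for the Accuracy of Algorithm 1

### A.1 Sketching Error

**Lemma A.1.** *Exchange fixed vectors $y^{(m)}$ at scale $r$. Suppose their mean $y$ has norm at most $Cr$. Let $\mathcal V$ be a fixed set of at most $e^L$ vectors of norm at most $C$, where $1\le L\le P$. With probability at least $1-Ce^{-L}$, the result $x$ satisfies*
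$$\max_{v\in\mathcal V}|\langle v,x-y\rangle|\le Cr\sqrt{L/P},\qquad \|x\|\le Cr\sqrt{1+d/P},$$
*and $\|Sy^{(m)}\|\le C\|y^{(m)}\|$ for every $m$.*

*Proof.* Write $x=S^\top(Sy+\xi)$, where $\xi$ is the average rounding error. Bernstein's inequality gives $|\langle Sv,Sy\rangle-\langle v,y\rangle|\le Cr\sqrt{L/P}$, except with probability $2e^{-2L}$.

For any fixed $v$, Gaussian norm bounds give $\|Sv\|\le C\|v\|$ and $\|S\|_{\rm op}\le C\sqrt{1+d/P}$, except with probability $Ce^{-2P}$. Given $S$, the coordinates of $\xi$ are independent, centered, and bounded by $r/\sqrt P$. Hence $\|\xi\|\le r$, and Hoeffding's inequality bounds $|\langle Sv,\xi\rangle|$ by $Cr\sqrt{L/P}$, except with probability $2e^{-2L}$. Take a union bound. □

Fix a phase, and put $e=\theta^*-\theta$ and $g=\nabla F(\theta)$. Define the exact recursion
$$\bar x_0=0,\qquad \bar x_t=\bar x_{t-1}-\eta_t\nabla F(\theta+\bar x_{t-1}),\qquad \Phi=\bar x_{k+1}.$$
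Take $L=Cp\ell$ with a large constant, and then take $C_0$ large.

Except with probability $2e^{-L}$, Step 2 has $0.9\|g\|\le\|Sg\|\le1.1\|g\|$. Its rounding error has norm at most $\sqrt\delta/100$. If it stops, then $\|e\|^2\le\|g\|^2\le\delta/2$. Otherwise,
$$r\ge\sqrt\delta/4,\qquad r\le\|g\|\le3r,\qquad r/\kappa\le\|e\|\le3r. \tag{3}$$

**Lemma A.2.** *Given (3), with probability at least $1-Ce^{-L}$ we have $|\langle u,x_{k+1}-\Phi\rangle|\le\gamma r$ for all $u\in\mathcal U$.*

*Proof.* For $k=0$, this is Lemma A.1. Let $k\ge1$. For $t\le k$, write
$$x_t=(I-\eta_tA)x_{t-1}-\eta_tg+\xi_t.$$
Since $d/P\le\rho$, induction using Lemma A.1 shows that the mean vector exchanged in round $t$ has norm at most $Cr_t$. Moreover,
$$x_k-\bar x_k=\sum_{t=1}^kG_t\xi_t,\qquad G_t=\prod_{j=t+1}^k(I-\eta_jA).$$

Apply Lemma A.1 in round $t$ to the vectors $G_t(I-\eta_{k+1}A_m)u$, over all $m$ and $u\in\mathcal U$. These are fixed at the start of Step 3 and have bounded norm, since $0\preceq A_m\preceq M\kappa I$. With $\bar w^{(m)}=(I-\eta_{k+1}A_m)\bar x_k$, the vector computed in the last round satisfies
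$$|\langle u,w^{(m)}-\bar w^{(m)}\rangle|\le Cr\sqrt{\rho^{k-1}L/P}\le\gamma r/3.$$

Thus $\bar w^{(m)}$, whose norm is at most $Cr$, is feasible in the minimization. The replacement also has norm at most $Cr$, and agrees with $\bar w^{(m)}$ along $\mathcal U$ to within $2\gamma r/3$. Finally, $\Phi=\frac1M\sum_m\bar w^{(m)}-\eta_{k+1}g$, and the last exchange adds error at most $Cr\sqrt{L/P}\le\gamma r/3$. □

### A.2 Descent and Proof of Proposition 3.3

Let $\epsilon=\epsilon_{k+1}$. We have $\Phi=-\nabla\Psi(\theta)$, where
$$\Psi=\tfrac12e^\top(I-R(A))e\quad(k\ge1),\qquad \Psi=\tfrac2{\kappa+1}\big(F-F(\theta^*)\big)\quad(k=0).$$
In both cases, $\Psi$ is $(1-\epsilon)$-strongly convex and $(1+\epsilon)$-smooth, with minimum $0$ at $\theta^*$. Hence $\|\Phi-e\|\le\epsilon\|e\|$. The triangle inequality, and squaring followed by AM–GM, give
$$\|\Phi\|\ge(1-\epsilon)\|e\|,\qquad \langle\Phi,e\rangle\ge\sqrt{1-\epsilon^2}\,\|\Phi\|\|e\|.$$

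Suppose Step 4 stops, and let $y$ be a decodable model nearest to $\theta^*$. Lemma A.2 implies
$$\|\Phi\|\big(\sqrt{1-\epsilon^2}\|e\|-\sigma\big)\le\langle\Phi,y-\theta\rangle\le3\gamma r(\|e\|+\sigma).$$
By (3), $r/\|\Phi\|\le\kappa/(1-\epsilon)$. Since $\alpha>1/(1-\epsilon^2)$, a sufficiently small $\gamma$ gives $\|e\|^2\le\alpha\sigma^2$.

Otherwise $\langle\Phi,u\rangle\ge\gamma r$. By smoothness, the update decreases $\Psi$ by at least $\gamma^2r^2/4$, which is at least $\gamma^2\Psi/36$. After $C\ell$ such phases, $\|e\|^2\le\delta/2$.

On these events, $\theta$ stays bounded. Each $f^{(m)}$ is $M\kappa$-smooth, so $\|g^{(m)}\|\le C$. In units of its rounding grid, every message is therefore an integer vector of norm at most $C\sqrt{P/\delta}$. There are $e^{O(P\ell)}$ such vectors, so $O(P\ell)$ bits suffice per message. If this budget is exceeded, terminate and output zero.

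The total failure probability is at most $C\ell e^{-L}\le\delta/8$. Projection does not increase the error, and it bounds the squared error by $4$ on failure. This proves (1) and the stated cost. □

## B Proof of the Information Bound

Write $X$ and $Y$ for Alice's and Bob's parts of the chain. Integrals use uniform probability measures, and gradients use the Euclidean and Frobenius metrics. Fix $\beta\ge1$, and let $H=e^{\Delta/(\beta n)}$ be the heat operator. Constants $C$ in this appendix depend only on $k$ and $\beta$.

Products of copies of $S^{n-1}$ and $SO(n)$ have Ricci curvature at least $(n-2)/4$ [15]. We use the following consequences for $n\ge4$ [5, Chapters 4–5], where $\operatorname{Ent}(a)=\int a\log(a/\int a)$:
$$\operatorname{Ent}(a)\le\frac4n\int\frac{\|\nabla a\|^2}{a},\qquad \int\frac{\|\nabla Ha\|^2}{Ha}\le\beta n\operatorname{Ent}(a). \tag{4}$$
Also, the uniform measure has Poincaré constant at most $8/n$, and centered $1$-Lipschitz functions have $L^q$ norm at most $C\sqrt{q/n}$ for $q\ge2$.

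**The distribution.** Draw $z_1\in S^{n-1}$ and $U_1,\dots,U_{k-1}$ uniformly and independently, and set $z_{j+1}=U_jz_j$. Then draw $v$ and $u$ independently, with densities proportional to $e^{\beta n\langle v,z_1\rangle}$ and $e^{\beta n\langle u,z_k\rangle}$. The resulting law $\mu_K$ has density
$$K(X,Y)\propto\int e^{\beta n\langle z_1,\,v+W^\top u\rangle}\,dz_1$$
with respect to $\mu_0$. This density depends only on $\tau$, so integrating out any one entry gives $1$. Given $z=(z_1,\dots,z_k)$, all entries of the chain are independent.

Let $X',Y'$ be obtained by applying the heat kernel independently to $X,Y$. Define $\mu_+$ as their law when $(X,Y)\sim\mu_K$.

By Laplace's method, $\langle v,z_1\rangle$ converges as $n\to\infty$ to the positive root $h$ of $\beta(1-h^2)=h$. Hence $\mathbb E_{\mu_K}\tau\to h^2$. Coordinate functions are eigenfunctions of $-\Delta$ with eigenvalue at most $n$, so the noise multiplies this mean by at least $e^{-(k+1)/\beta}$. Choosing $\beta$ large proves Proposition 3.4a.

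### B.1 Gradient of the Likelihood

Write $Kg(x)=\int K(x,y)g(y)\,dy$.

**Lemma B.1.** *Fix $\gamma\in(0,1)$, let $q=\gamma n^{1-1/k}$, and let $n$ be large. For all densities $f,g\le e^q$,*
$$\frac1n\int f\|\nabla Kg\|^2\le C\gamma^k\Big(1+\int f(Kg)^2\Big).$$
*The same holds with Alice and Bob exchanged.*

*Proof.* **A derivative identity.** Put $\tilde u=W^\top u$ and $a=\beta n(v+\tilde u)$. We may ignore the null set where $a=0$. Given the chain, $z_1$ has density proportional to $e^{\langle a,z_1\rangle}$. Denote this conditional expectation by $\mathbb E'$. By symmetry, for some scalar $\lambda$,
$$\mathbb E'z_1z_1^\top=\lambda I+(1-n\lambda)aa^\top/\|a\|^2.$$
Let $\pi_j=I-z_jz_j^\top$. Integration by parts on the sphere gives $\mathbb E'\pi_1a=(n-1)\mathbb E'z_1$, so $\mathbb E'z_1=\lambda a$. Since $\|a\|^2=2\beta^2n^2(1+\tau)$,
$$d\log K=\lambda\beta^2n^2\,d\tau.$$

Write $b\wedge b'=bb'^\top-b'b^\top$. Both $v$ and $\tilde u$ have projection $(v+\tilde u)/2$ on the line through $a$. Expanding therefore gives
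$$\mathbb E'[\pi_1\tilde u\wedge\pi_1v]=\big(1-2\lambda-(1-n\lambda)\big)\,\tilde u\wedge v=(n-2)\lambda\,\tilde u\wedge v.$$
Consequently, if a tangent vector $\xi$ satisfies $d\tau[\xi]=\langle\tilde u,\Omega v\rangle$ with $\Omega$ skew-symmetric, then
$$d\log K[\xi]=\frac{\beta^2n^2}{n-2}\,\mathbb E'\langle\pi_1\tilde u,\Omega\pi_1v\rangle. \tag{5}$$

For $\xi$ tangent at $X_j$, make the following choices.

- If $0<j<k$, take $\Omega=W^\top dW[\xi]$ and $\tilde\xi=\xi$.
- If $j=0$, take $\Omega=\xi\wedge v$ and $\tilde\xi=(\xi\wedge v)\pi_1v$.
- If $j=k$, take $\Omega=-W^\top(\xi\wedge u)W$ and $\tilde\xi=(\xi\wedge u)\pi_ku$.

In every case, $\|\tilde\xi\|\le\|\xi\|$, and $\tilde\xi$ depends only on $(\xi,X_j,z)$. Define
$$X_0^\perp=\pi_1v,\qquad X_i^\perp=U_i\pi_i=\pi_{i+1}U_i\quad(0<i<k),\qquad X_k^\perp=\pi_ku.$$
The inner product in (5) equals $(X_k^\perp)^\top X_{k-1}^\perp\cdots X_0^\perp$ with $X_j^\perp$ replaced by $\tilde\xi$.

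**A moment bound.** Given $z$, each middle factor $X_i^\perp$ is an isometric copy of a Haar matrix in $SO(n-1)$. Each end factor is rotation invariant in a hyperplane and has norm at most one. Thus
$$\|\langle X_i^\perp,\Theta\rangle\|_{L^q}\le C\sqrt{q/n}\,\|\Theta\|.$$
By Minkowski's inequality in $L^{q/2}$, the same bound holds for the norm of a contraction that leaves some indices of $\Theta$ free. Iterating, contraction with $h$ independent factors has $L^q$ norm at most $(C\sqrt{q/n})^h\|\Theta\|$.

Let $w(X)$ be a bounded vector field, and use (5) with $\xi=w_j(X)$ for an even $j$. Each summation index in the product occurs in one even factor and one odd factor. The product is therefore $\langle\mathcal A,\mathcal B\rangle$, where $\mathcal A$ and $\mathcal B$ are the tensor products of the even and odd factors. Conditional independence gives
$$\big|\mathbb E[g(Y)\langle\mathcal A,\mathcal B\rangle\mid z]\big|\le\|\mathbb E[\mathcal A\mid z]\|\,\|\mathbb E[g\mathcal B\mid z]\|.$$
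There are $k$ factors other than $\tilde\xi$. With $q'=q/(q-1)$, duality and Hölder's inequality bound the right side by
$$C(q/n)^{k/2}\,\mathbb E\big[\|w\|^{q'}g^{q'}\mid z\big]^{1/q'}.$$
Average over $z$, apply Jensen's inequality, and sum over $j$. With $\Gamma=n(q/n)^{k/2}$, we obtain
$$\int\langle w,\nabla Kg\rangle\le C\Gamma\,\big\|\,\|w\|g\,\big\|_{L^{q'}(\mu_K)}. \tag{6}$$

**Choosing the field.** Take $w=f\nabla Kg$, and set $E=\int f\|\nabla Kg\|^2$ and $N=\int f(Kg)^2$. Since $\|\nabla K\|\le CnK$ and $q\ge\log n$, the function $\|w\|g$ is bounded by $Ce^{4q}$. Its $L^1(\mu_K)$ norm is $\int f\|\nabla Kg\|Kg\le\sqrt{EN}$. Interpolation in (6) gives
$$E\le C\Gamma(1+\sqrt{EN}),\qquad\text{hence}\qquad E\le C\Gamma+C\Gamma^2N.$$
Finally, $\Gamma^2/n=\gamma^k$, and $\Gamma/n\le\gamma^k$ for large $n$. The argument for odd $j$ is identical. □

### B.2 Regular Posteriors

Fix $\zeta>0$, and write $\mathcal E_f(\varphi)=\int f\|\nabla\varphi\|^2$. Call a density $f$ **regular** if every Lipschitz function $\varphi$ satisfies
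$$\operatorname{Var}_f(\varphi)\le\frac{10^4}{n}\mathcal E_f(\varphi)+\zeta\|\varphi\|_\infty^2. \tag{7}$$
An irregular density admits a message that reveals much more information than it costs in Fisher information. The log-Sobolev inequality in (4) will limit how many such messages can be sent.

**Lemma B.2.** *Suppose $f$ is not regular and $X\sim f$. There is a Lipschitz function $\chi$ with values in $[0,1]$ such that the bit $b$ with $\Pr(b=1\mid X)=\sin^2(\pi\chi(X)/2)$ satisfies*
$$I(b;X)\ge\zeta/32,\qquad \text{entropy}(b)\le6I(b;X),\qquad \pi^2\mathcal E_f(\chi)\le\frac n{16}I(b;X).$$

*Proof.* We use the standard dyadic truncation argument. Scale a function violating (7) to have supremum norm $1/2$, and subtract a median. Its positive or negative part is a function $\psi$ with values in $[0,1]$ such that
$$\Pr(\psi>0)\le\tfrac12,\qquad \int f\psi^2>\frac{10^4}n\mathcal E_f(\psi)+\frac\zeta8.$$
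For $i\ge1$, let $a_i=\Pr(\psi>2^{-i})$ and $\chi_i=\min\{1,(2^{i+1}\psi-1)_+\}$. Put $\Sigma=\sum_i4^{-i}a_i$. Then
$$\int f\psi^2\le4\Sigma,\qquad \sum_i4^{-i}a_{i+1}\le4\Sigma,\qquad \sum_i4^{-i}\mathcal E_f(\chi_i)\le4\mathcal E_f(\psi).$$
Comparing sums with weights $4^{-i}$, we find an index $i$ with
$$a_{i+1}+\frac{10^4}{4n}\mathcal E_f(\chi_i)+\frac{3\zeta}8\le8a_i. \tag{8}$$

Take $\chi=\chi_i$ and $w=\Pr(b=1)\in[a_i,a_{i+1}]$. Given $b=1$, the input lies in a set of $f$-mass $a_{i+1}\le\min(1/2,8w)$. Therefore
$$I(b;X)\ge w\log(1/a_{i+1})\ge w\log2.$$
The entropy of $b$ is at most $w\log(e/w)\le w\log(8e/a_{i+1})\le6I(b;X)$. The other two claims follow from (8). □

Under $\mu_0$, the inputs remain independent given any transcript. All posteriors below refer to $\mu_0$.

**Lemma B.3.** *Consider a private-coin protocol with at most $c\ge1$ bits and information cost $I$. Let $J=I+\log(c+1)+1$ and $B\ge10^3\beta J/\nu$. For every $\zeta>0$, there is a private-coin protocol on $(X,Y)$, with at most $c$ messages from a countable alphabet, such that:*

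*a) It simulates the original protocol on $(X',Y')$. Each message either contains the next original bit or is a terminating symbol $\bot$.*

*b) Under $\mu_0$, the probability of $\bot$ is at most $\nu/2$.*

*c) Both posterior densities are always at most $e^{5B}$, and they are regular until $\bot$ is sent.*

*Proof.* **Step 1: truncate.** Let $Q(h)$ be the probability under $\mu_0$ of a prefix $h$ of the original protocol. Before sending a bit, the speaker evaluates the resulting posterior density at her own input. If it exceeds $e^B$, she sends $\bot$ instead.

For each party, the logarithm of this evaluated density is a submartingale. Its final positive part has expectation at most $I+1$. Doob's inequality bounds the probability of truncation by $2J/B$.

The truncated transcript is determined by the original transcript and the stopping time, so its information cost is at most $J$. Its likelihood factors as $a_h(x')b_h(y')$, and
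$$a_h(x')b_h(y')\le e^{2B}Q(h)\qquad\text{if $h$ contains no $\bot$}. \tag{9}$$

As a protocol on $(X,Y)$, it has likelihood $Ha_h(x)Hb_h(y)$, which also satisfies (9). Apply the second inequality in (4) to $a_h$, multiply by $\int b_h$, and sum over complete transcripts. This gives
$$\mathbb E\|\nabla\log Ha_h(X)\|^2\le\beta nJ. \tag{10}$$

**Step 2: regularize.** After each original bit, the speaker sends extra bits from Lemma B.2 until her posterior is regular. These bits use $X$ or $Y$, not the noisy copy. They leave the other party's posterior unchanged. The initial uniform densities are regular.

Stop temporarily after $N$ symbols, with transcript $\Pi_N$. Let $\mathcal I$ be the expected sum of the conditional informations of Alice's extra bits. By the chain rule, $\mathcal I\le I(X;\Pi_N)<\infty$.

The gradient of her log-likelihood is a sum of two martingales, one from the original symbols and one from the extra bits. Indeed, each increment has conditional mean zero given $X$ and the past, because the possible next symbols have total probability one. By orthogonality of increments and (10), the first martingale has second moment at most $\beta nJ$. An extra bit has Fisher information $\pi^2\mathcal E_f(\chi)$, so the second martingale has second moment at most $n\mathcal I/16$.

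Applying the first inequality in (4) to each posterior yields
$$\mathcal I\le I(X;\Pi_N)\le\frac8n\Big(\beta nJ+\frac{n\mathcal I}{16}\Big).$$
Thus $\mathcal I\le16\beta J$, **independently of $N$ and $\zeta$**. The same holds for Bob. By Lemma B.2, the expected number of extra bits is finite, and the expected sum of their conditional entropies is at most $192\beta J$.

**Step 3: bound the densities.** Write the probability of an extended prefix as $Q_1Q_2$. Here $Q_1$ is the product of the conditional probabilities of its original symbols, given all preceding symbols, and $Q_2$ is the corresponding product for its extra bits.

The ratio $Q(h)/Q_1$, set to zero after $\bot$, is a nonnegative supermartingale starting at one. It ever exceeds $e^B$ with probability at most $e^{-B}$. The sequence $Q_2$ is nonincreasing, so by Step 2 and Markov's inequality it ever falls below $e^{-B}$ with probability at most $192\beta J/B$. Outside these events, (9) bounds the product of the two posterior suprema by $e^{4B}$, as long as no $\bot$ is sent. Each supremum is at least one, so each is at most $e^{4B}$.

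Now let the speaker privately generate an original symbol and its extra bits as one block. She replaces the block by $\bot$ if it contains $\bot$, is infinite, or would give her a posterior with supremum above $e^{4B}$. Independently, she also replaces it by $\bot$ with probability $\nu/(4c)$.

Posteriors after retained blocks are unchanged. The symbol $\bot$ has conditional probability at least $\nu/(4c)$, so the posterior after it is at most $4ce^{4B}/\nu\le e^{5B}$. Its total probability is at most
$$2J/B+e^{-B}+192\beta J/B+\nu/4\le\nu/2.\qquad\square$$

### B.3 Proof of Proposition 3.4b

Choose a small constant $\gamma$, and set
$$q=5B=\gamma n^{1-1/k},\qquad c_0=\frac{\gamma\nu}{10^4\beta},\qquad \zeta=\frac{\gamma^ke^{-2q}}c.$$
For large $n$, Lemma B.3 applies. Let $f_t,g_t$ be the posteriors after $t$ messages, held constant after termination. They are bounded martingales under $\mu_0$, and only one changes at each step. Put
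$$\Lambda_t=Kg_t,\qquad Z_t=\int f_t\Lambda_t.$$
Then $\Lambda_0=1$, and $Z_t$ is the likelihood ratio of the transcript under $\mu_K$ relative to $\mu_0$.

Let $s_A$ and $s_B$ be the expected sums of $(Z_{t+1}-Z_t)^2$ over Alice's and Bob's steps. Define
$$V=\mathbb E\sum_{\text{Bob's steps}}\operatorname{Var}_{f_t}(\Lambda_{t+1}-\Lambda_t),$$
and define $V'$ with the parties exchanged.

Alice's steps preserve the expectation of $\int f_t\Lambda_t^2$. Each of Bob's steps increases it by the expectation of $\int f_t(\Lambda_{t+1}-\Lambda_t)^2$. Hence, by Jensen's inequality,
$$1+s_A+s_B=\mathbb EZ_c^2\le\mathbb E\int f_c\Lambda_c^2=1+s_B+V. \tag{11}$$
It follows that $s_A\le V$, and symmetrically $s_B\le V'$.

The same calculation for gradients gives
$$\mathbb E\sum_{\text{Bob's steps}}\mathcal E_{f_t}(\Lambda_{t+1}-\Lambda_t)=\mathbb E\,\mathcal E_{f_c}(\Lambda_c).$$
At each of these steps, $f_t$ is regular. Combining (7), Lemma B.1 and (11), we obtain
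$$V\le\frac{10^4}n\mathbb E\,\mathcal E_{f_c}(\Lambda_c)+c\zeta e^{2q}\le C\gamma^k(1+V+V').$$
The same bound holds for $V'$. For small $\gamma$, it follows that
$$\mathbb E(Z_c-1)^2=s_A+s_B\le V+V'\le\nu^2.$$

The refined transcript laws are therefore within total variation distance $\nu/2$. For any set $\mathcal T$ of original transcripts,
$$\mu_+(\mathcal T)\ge\mu_K(\mathcal T,\text{ no }\bot)\ge\mu_0(\mathcal T,\text{ no }\bot)-\nu/2\ge\mu_0(\mathcal T)-\nu.\qquad\square$$

## C Proof of the Lower Bounds

Every hard distribution below has $\|\theta^*\|=1$, and only clients 1 and 2 have private inputs. Average (1) over the distribution and fix the random coins. This gives a deterministic two-party protocol with $c$ bits, whose transcript $\Pi$ determines $\hat\theta$. The posterior mean minimizes squared error, so
$$1-\mathbb E\|\mathbb E[\theta^*\mid\Pi]\|^2\le\alpha\,\mathbb E\sigma^2+\delta. \tag{12}$$

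First let the decoder's range be $\{\pm p^{-1/2}\}^p\times\{0\}^{d-p}$, and let $\theta^*$ be uniform on it. Take $F=\frac12\|\theta\|^2-\langle\theta^*,\theta\rangle$, with client 1 holding the linear term. Then $\sigma=0$. Pinsker's inequality and independence of the coordinates give $\mathbb E\|\mathbb E[\theta^*\mid\Pi]\|^2\le2c/p$. Thus $c=\Omega(p)$. This proves the lower bound in Theorem 3.6a and the case $k=1$ of Theorem 3.5b.

### C.1 Least Squares

**Lemma C.1.** *There is a symmetric tridiagonal matrix $Q$, indexed by $0,\dots,k$ and with spectrum in $[1,\kappa]$, and a unit vector $\vartheta$ such that $\vartheta_k=\epsilon_k$ and $Q\vartheta=be_0$ for some $b\in[1,\kappa]$.*

*Proof.* Let $\lambda_0<\dots<\lambda_k$ be the points of $[1,\kappa]$ at which $T_k\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$ takes the values $(-1)^i$. Let $l_i$ be the value at zero of the $i$-th Lagrange polynomial for these points. Its sign is $(-1)^i$, so interpolation gives $\sum_i|l_i|=1/\epsilon_k$.

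Set $D=\operatorname{diag}(\lambda_i)$, $x_i=\sqrt{\epsilon_k|l_i|}$, and $y_i=(-1)^ix_i$. These are unit vectors, with $\langle y,x\rangle=\epsilon_k$ and $\langle y,D^jx\rangle=0$ for $1\le j\le k$.

The vectors $Dx,\dots,D^{k+1}x$ are independent by the Vandermonde determinant. In their Gram–Schmidt basis, $D$ is tridiagonal, the first vector is parallel to $Dx$, and the last can be taken to be $y$. Let $Q$ and $\vartheta$ represent $D$ and $x$ in this basis. □

**Proof of Theorem 3.5b for $k\ge2$.** Let $n=\lfloor d/((k+1)p)\rfloor$. Cholesky factorization gives numbers $a_j,a_j'$ such that
$$x^\top(Q-\tfrac12I)x=\sum_{j=1}^k(a_jx_{j-1}+a_j'x_j)^2+a_{k+1}^2x_k^2.$$
Given a chain, let $U_k$ be an orthogonal matrix with first row $u^\top$, chosen as a measurable function of $u$. On $(\theta_0,\dots,\theta_k)\in(\mathbb R^n)^{k+1}$, consider
$$\frac14\sum_{j=0}^k\|\theta_j\|^2+\frac{a_{k+1}^2}2\|\theta_k\|^2+\frac12\sum_{j=1}^k\|a_jU_j\theta_{j-1}+a_j'\theta_j\|^2-\frac b{\sqrt p}\langle v,\theta_0\rangle.$$
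Its Hessian is orthogonally similar to $Q\otimes I$, and its minimizer is
$$\theta_j^*=\frac{\vartheta_j}{\sqrt p}\,U_j\cdots U_1v.$$
In particular, the first coordinate of $\theta_k^*$ is $\epsilon_k\tau/\sqrt p$. Call this the *marked coordinate*.

Let $F$ be the sum of $p$ such functions on disjoint coordinates, plus $\frac12\|\cdot\|^2$ on the unused coordinates. Give every client the terms that involve no input. Give each remaining term, multiplied by $M$, to client 1 or 2 according to whether Alice or Bob holds its input. Assumptions 3.1 and 3.2 then hold.

The decoder writes $\pm\epsilon_k/\sqrt p$ on the $p$ marked coordinates and zero elsewhere. If $\tau_i$ is the value of chain $i$, then
$$\sigma^2=1-\frac{\epsilon_k^2}p\sum_{i=1}^p(2|\tau_i|-1).$$

Fix a small $\nu$. Let $\mu_-$ be $\mu_+$ with $u$ negated. Proposition 3.4b also holds for $\mu_-$, because this reflection preserves $\mu_0$. Independently for each chain, draw a type $s_i$, equal to $0$ with probability $\nu$ and otherwise uniform on $\{\pm1\}$. Draw the chain from the corresponding law $\mu_0$ or $\mu_\pm$. For large $n$,
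$$\mathbb E|\tau_i-s_i|\le\nu,\qquad \mathbb E|\tau_i|\ge1-2\nu,\qquad \mathbb E\sigma^2\le1-\epsilon_k^2+4\nu. \tag{13}$$

Suppose that $c\le\frac12c_0\nu^2p\,n^{1-1/k}$. We show that the posterior mean in (12) is small.

*Marked coordinates.* Let $D_i$ record $s_i$ and, if $s_i\ne0$, the entire $i$-th chain. The chains are independent given $D$, so
$$c\ge\sum_iI(\text{chain }i;\Pi\mid D)\ge\nu\sum_iI(\text{chain }i;\Pi\mid D_{-i},s_i=0).$$
Fixing $i$ and $D_{-i}$ gives a private-coin protocol for one chain, since the other chains of type zero can be sampled privately. By Markov's inequality, its information cost is at most $c/(\nu^2p)$, except with probability $\nu$ over uniform $i$ and $D_{-i}$. Also, $\log(c+1)=o(n^{1-1/k})$, because $c\le d$ and $n=\Omega(\log^3d)$.

Outside that exceptional event, Proposition 3.4 shows that the transcript laws for $s_i=1$ and $s_i=-1$ are within $2\nu$. Therefore
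$$\frac1p\sum_i\mathbb E\big|\mathbb E[s_i\mid\Pi]\big|\le\frac1p\sum_i\mathbb E\big|\mathbb E[s_i\mid\Pi,D_{-i}]\big|\le3\nu.$$
By (13), the marked coordinates contribute at most $4\nu$ to $\mathbb E\|\mathbb E[\theta^*\mid\Pi]\|^2$.

*Other coordinates.* The remaining coordinates of the blocks $\theta_k^*$ contribute at most $\mathbb E(1-\tau_1^2)\le4\nu$.

For a fixed $j<k$, let $w_i$ be the vector $U_j\cdots U_1v$ in chain $i$. These vectors are independent and uniform on the sphere, so $\mathbb Ee^{\langle a,w_i\rangle}\le e^{\|a\|^2/(2n)}$. The variational formula for relative entropy gives
$$\sum_i\mathbb E\|\mathbb E[w_i\mid\Pi]\|^2\le\frac2n\sum_iI(w_i;\Pi)\le\frac{2c}n.$$
All blocks with $j<k$ together thus contribute at most $2c/(pn)=o(1)$.

Now (12) and (13) imply
$$1-8\nu-o(1)\le\alpha(1-\epsilon_k^2+4\nu)+\delta.$$
Since $\alpha<\alpha_k$, this is false for sufficiently small $\nu$ and $\delta$. Hence $c=\Omega(pn^{1-1/k})=\Omega(p^{1/k}d^{1-1/k})$. □

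### C.2 General Convex Losses

**Proof of Theorem 3.6b.** Choose $0<\epsilon<\epsilon_1$ such that $\alpha a^2<1$, where $a=\sqrt{1-\epsilon^2}$. Choose $\nu>0$ small enough that
$$\alpha a^2<1-\nu,\qquad \frac{\epsilon^2}{a^2}\le(1-\nu)\frac{(\kappa-1)^2}{4\kappa}. \tag{14}$$
Let $N=\lceil1/\nu\rceil$, and let the decoder's range be $\{\epsilon e_1,\dots,\epsilon e_N\}$. Random sampling gives a set $\mathcal C$ of $e^{\Omega(d)}$ unit vectors, orthogonal to $e_1,\dots,e_N$, with pairwise inner products at most $\nu$.

Client 1 holds a uniform $v\in\mathcal C$. Client 2 holds an independent uniform table $h:\mathcal C\to\{1,\dots,N\}$. For $w\in\mathcal C$, put
$$x_w=aw+\epsilon e_{h(w)},\qquad g_w=\tfrac{\kappa-1}2aw-\epsilon e_{h(w)}.$$

By the interpolation theorem of [23], there is a convex $L$-smooth function $G$ with $G(x_w)=0$ and $\nabla G(x_w)=g_w$ for all $w$, provided that
$$\langle g_w,x_w-x_{w'}\rangle\ge\frac{\|g_w-g_{w'}\|^2}{2L}\qquad\text{for all }w,w'.$$
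For $L=\kappa-1$, this condition reduces to
$$\frac{(\kappa-1)^2}{4\kappa}\big(1-\langle w,w'\rangle\big)\ge\frac{\epsilon^2}{a^2}\mathbf 1\{h(w)\ne h(w')\},$$
which follows from (14). Set
$$F(\theta)=\tfrac12\|\theta\|^2+G(\theta)-\tfrac{\kappa+1}2a\langle v,\theta\rangle,$$
and distribute its terms as in Section C.1. Then $\theta^*=x_v$, $\sigma^2=a^2$, and $\|\nabla G(0)\|\le2\kappa$. Assumption 3.1 holds.

A transcript corresponds to a rectangle consisting of a set $\mathcal A\subseteq\mathcal C$ and a set of tables of probability $b$. On this rectangle,
$$\|\mathbb E[v\mid\Pi]\|^2\le\nu+\frac1{|\mathcal A|},\qquad \|\mathbb E[e_{h(v)}\mid\Pi]\|^2\le\frac1N+\frac{2\log(1/b)}{|\mathcal A|}.$$
The first bound uses the pairwise inner products. For the second, the relative entropies of the table entries from uniform sum to at most $\log(1/b)$, and we apply Pinsker's and Jensen's inequalities.

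The rectangle has probability $b|\mathcal A|/|\mathcal C|$, and $2b\log(1/b)\le1$. Summing over at most $2^c$ rectangles gives
$$\mathbb E\|\mathbb E[\theta^*\mid\Pi]\|^2\le\nu+2^c/|\mathcal C|.$$
For small $\delta$, equations (12) and (14) force $2^c=\Omega(|\mathcal C|)$. Therefore $c=\Omega(d)$. □
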